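\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dr}{D_{\mathrm{relaxed}}}

\title{Stochastic Control Lyapunov-Barrier Functions:\\
A Counterexample to Almost Sure Safety and\\
a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zheng and Zhu (arXiv:2211.06175) asserts that an input
which keeps the generator of a stochastic control Lyapunov-barrier function
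(CLBF) $W_c$ negative gives safety with probability 1 and asymptotic stability
in probability. We show that this is false, so it has no proof at full
strength. A scalar system with a constant input satisfies every hypothesis and
enters the unsafe region with positive probability. We then give a short proof
of a corrected theorem, for a $C^2$ CLBF on an open state space and solutions
defined for all time. If $W_c(0)<0$, the probability of safety is at least
$W_c(\x_0)/W_c(0)$, and this classical bound is sharp. Asymptotic stability in
probability holds for continuous state feedback, but can fail for time-varying
inputs. The set $\{W_c\le0\}$ is invariant with probability 1 if the noise is
tangent to the level set $\{W_c=0\}$, and for bounded inputs this condition is
also necessary. A wheeled mobile robot example illustrates the consequences.
\end{abstract}

\section{Introduction}\label{sec1}

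A control Lyapunov-barrier function (CLBF) is meant to certify stability and
safety at once. Its decrease drives the state to the origin, and its sign
separates admissible initial states from the unsafe region. The deterministic
notion is due to Romdlony and Jayawardhana \cite{RJ}, and an obstruction to
its existence for bounded obstacles was found by Braun and Kellett \cite{BK}.
Zheng and Zhu \cite{ZZ} extend the notion to stochastic nonlinear affine
systems and build a model predictive controller on it. Their Theorem~1 asserts
safety with probability 1 together with asymptotic stability in probability.

For stochastic systems, the supermartingale method of Kushner \cite{Ku} gives
stability in probability and bounds the risk of leaving a sublevel set. Prajna
et al.\ \cite{PJP} apply it to barrier certificates, and Meng and Liu
\cite[Theorem 4.4]{ML} apply it to Lyapunov-barrier functions. The stronger,
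probability 1 assertion in \cite{ZZ} is obtained by adapting the proof of
Clark \cite[Theorem 3]{Cl}. Nishimura and Hoshino \cite{NH} gave an example
contradicting Clark's theorem, and So, Clark and Fan \cite{SCF} located the
error in its proof. The counterexample in \cite{SCF} is a Brownian motion with
a linear barrier, which has neither a minimum nor a negative generator. It
therefore does not satisfy the stronger hypotheses of \cite{ZZ}.

Almost sure invariance is known to depend on tangency of the noise to the
boundary; see Aubin and Da Prato \cite{AD}, Da Prato and Frankowska \cite{DF},
and Buckdahn et al.\ \cite{BQRT}. For Lyapunov and barrier functions, Bardi
and Cesaroni \cite{BC} and Tamba et al.\ \cite{THN} impose tangency on all
level sets in the domain and then appeal to a viability theorem.

The purpose of this paper is to determine what is true in
\cite[Theorem 1]{ZZ} and to prove it briefly. \emph{We do not prove that
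theorem as stated, because it is false.} The contributions are the following.
\begin{itemize}
\item The safety assertion is refuted by a smooth scalar system with a
constant input. The convergence assertion is refuted by a bounded time-varying
input.
\item A sharp safety bound, and the stability assertion for continuous
feedback, are derived from a single nonnegative local martingale. This is
Kushner's method, and we claim no novelty for it.
\item Safety with probability 1 is recovered when the noise is tangent to the
single level set $\{W_c=0\}$. The condition is classical, and what we offer is
a direct proof. It combines a variant of Glaeser's inequality \cite{Gl} with
the smoothing idea of Yamada and Watanabe \cite{YW}. It needs no viability
theorem, no Markov property, no continuity of the input and no regularity of
the level set.
\end{itemize}

Section~\ref{sec2} states the assertion of \cite{ZZ} and refutes it.
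Section~\ref{sec3} proves the corrected theorem and examines its sharpness.
Section~\ref{sec4} treats the wheeled mobile robot of \cite{ZZ}. No result of
\cite{ZZ} is used in the proofs.

\section{Stochastic Control Lyapunov-Barrier Function}\label{sec2}

Let $X\subseteq\R^n$ be an open set containing the origin and let
$U\subseteq\R^m$. The system under study is
\begin{equation}\label{sys}
d\x=\big(f(\x)+g(\x)\uu\big)\,dt+\sigma(\x)\,dW,
\end{equation}
where $f,g,\sigma$ are locally Lipschitz and $W$ is a standard Brownian motion
in $\R^n$. A \emph{trajectory} consists of a progressively measurable, locally
integrable input $\uu_t\in U$ and a continuous adapted solution $\x_t\in X$,
defined for all $t\ge0$, with deterministic $\x_0$. For $W_c\in C^2(X)$, put
\[
\LL W_c(\x,\uu)=\nabla W_c^T(f+g\uu)
+\tfrac12\operatorname{tr}\big(\sigma^T\nabla^2W_c\,\sigma\big),
\qquad q(\x)=\sigma^T(\x)\nabla W_c(\x).
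\]
The function $q$ is locally Lipschitz, and It\^o's formula reads
\begin{equation}\label{ito}
dW_c(\x_t)=\LL W_c(\x_t,\uu_t)\,dt+q^T(\x_t)\,dW_t.
\end{equation}
The origin is \emph{stable in probability} if, for every $r>0$,
$P\{\|\x_t\|<r\ \forall t\ge0\}\to1$ as $\x_0\to0$. It is \emph{asymptotically
stable in probability} if, in addition, $P\{\lim_{t\to\infty}\x_t=0\}\to1$ as
$\x_0\to0$.

\begin{definition}[{\cite[Definition 3]{ZZ}}]\label{def1}
Let $D\subseteq X$ be the unsafe region. A \emph{stochastic CLBF} is a
function $W_c\in C^2(X)$ which attains its minimum over $X$ at the origin, is
positive on $D$, is nonpositive somewhere, and satisfies
\begin{equation}\label{clbf}
\inf_{\uu\in U}\LL W_c(\x,\uu)<0,\qquad\forall\x\in X\setminus(D\cup\{0\}).
\end{equation}
We write $\Dr=\{\x\in X\mid W_c(\x)>0\}$, so that $D\subseteq\Dr$.
\end{definition}

We read ``twice differentiable'' in \cite{ZZ} as $C^2$ and ``minimum'' as
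global minimum, which is how the proofs there use these terms. The assertion
in question is the following.

\begin{claim}[{\cite[Theorem 1]{ZZ}}]
Suppose that $W_c$ is a stochastic CLBF and that the input keeps
$\LL W_c(\x_t,\uu_t)<0$ at all times. Then $P\{\x_t\notin D\}=1$ for every
$\x_0\in X\setminus\Dr$, and the zero solution is asymptotically stable in
probability.
\end{claim}

A zero solution can exist only if $\sigma(0)=0$, and then
$\LL W_c(0,\uu)=0$ for every $\uu$. The strict inequality is therefore meant
for $\x_t\ne0$, and the hypothesis of the Claim implies that, almost surely,
\begin{equation}\label{dec}
\LL W_c(\x_t,\uu_t)\le0,\qquad\forall t\ge0.
\end{equation}
The safety assertion may be read for each fixed $t$ or for all $t$ at once.
Both readings fail.

\begin{proposition}\label{pro1}
Let $X=\R$, $U=[-1,1]$, $D=(1,2)$ and $W_c(x)=x^2-1$, so that
$X\setminus\Dr=[-1,1]$. Both of the following systems satisfy the hypotheses
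of the Claim.
\begin{enumerate}[a.]
\item Let $dx=xu\,dt+x\,dW$ and $u_t\equiv-k$, where $\frac12<k\le1$. If
$0<x_0\le1$, then $P\{x_t\in D\}>0$ for every $t>0$, and
\begin{equation}\label{exact}
P\{x_t\notin D\ \forall t\ge0\}=1-x_0^{1+2k}.
\end{equation}
\item Let $dx=xu\,dt$ and $u_t=-e^{-t}$. Then $x_t\to x_0/e$, so the origin is
not asymptotically stable in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
The generator $\LL W_c$ equals $(1+2u)x^2$ in case a and $2ux^2$ in case b.
Under the given inputs it is negative at every $x\ne0$. This also gives
\eqref{clbf}, and the other conditions of Definition~\ref{def1} are immediate.

In case a, $x_t=x_0\exp\big(W_t-(k+\frac12)t\big)$, which has a positive
density on $(0,\infty)$ for $t>0$. A continuous path from $x_0\le1$ meets $D$
exactly when its supremum exceeds 1. For $\mu>0$ and $a\ge0$, Brownian motion
satisfies $P\{\sup_{t\ge0}(W_t-\mu t)>a\}=e^{-2\mu a}$
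\cite[Section 3.5]{KS}. Taking $\mu=k+\frac12$ and $a=-\log x_0$ gives
\eqref{exact}. In case b, $x_t=x_0\exp(e^{-t}-1)$.
\end{proof}

For example, with $k=1$ the first system enters $D$ with probability $1/8$
from $x_0=1/2$, and with probability 1 from the admissible state $x_0=1$.

\begin{remark}
Case a also refutes \cite[Proposition 1]{ZZ}, from which the Claim is derived.
The proof of that proposition is an induction over the successive crossing
times of one level by $W_c(\x_t)$. Such an induction covers all times only if
the crossing times tend to infinity, whereas a nondegenerate diffusion
recrosses a level immediately. This is the error that So, Clark and Fan
\cite{SCF} found in \cite{Cl}.
\end{remark}

\section{Safety and Stability under a Stochastic CLBF}\label{sec3}

We first prove almost sure safety under an added condition on the noise. The
corrected theorem comes next, followed by its sharpness.

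\subsection{Safety with Probability 1}

The added condition is
\begin{equation}\label{tan}
q(\x)=0\quad\text{whenever}\quad W_c(\x)=0.
\end{equation}
At a regular point of the zero level set, it says that the columns of $\sigma$
are tangent to that set.

\begin{lemma}\label{lem1}
Let $W_c\in C^2(X)$ satisfy \eqref{tan}. For every compact $K\subset X$ there
is a constant $C$ such that $\|q\|^2\le CW_c$ on $K\cap\{W_c>0\}$.
\end{lemma}

\begin{proof}
Take $L\ge2$ so large that the closed $1/L$-neighborhood of $K$ lies in $X$
and that, on this neighborhood, $L$ bounds $\|q\|$, the operator norms of
$\sigma$ and $\nabla^2W_c$, and the Lipschitz constant of $q$. Let $\x\in K$
with $W_c(\x)>0$ and $q(\x)\ne0$, and put
\[
\y=\x-L^{-3}\sigma(\x)q(\x),\qquad\text{so that}\qquad
\|\y-\x\|\le L^{-2}\|q(\x)\|\le1/L.
\]
On the segment from $\x$ to $\y$, the function $q$ differs from $q(\x)$ by at
most $\|q(\x)\|/L$, so it has no zero there. By \eqref{tan}, neither has
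$W_c$. Taylor's formula now gives
\[
0<W_c(\y)\le W_c(\x)-L^{-3}\|q(\x)\|^2+\tfrac L2\,L^{-4}\|q(\x)\|^2,
\]
which is the assertion with $C=2L^3$.
\end{proof}

\begin{proposition}\label{pro2}
Let $W_c\in C^2(X)$ satisfy \eqref{tan}. If a trajectory satisfies \eqref{dec}
and $W_c(\x_0)\le0$, then almost surely $W_c(\x_t)\le0$ for all $t\ge0$.
\end{proposition}

\begin{proof}
For $\epsilon>0$, let $\psi_\epsilon(y)=y^3/(y+\epsilon)^2$ if $y>0$ and
$\psi_\epsilon(y)=0$ otherwise. This function is $C^2$ and nondecreasing, and
it tends to $\max(y,0)$ as $\epsilon\to0$. For $y>0$,
\[
y\psi_\epsilon''(y)=\frac{6\epsilon^2y^2}{(y+\epsilon)^4},
\]
which lies in $[0,1]$ and tends to 0 as $\epsilon\to0$.

Write $Y_t=W_c(\x_t)$. Let $K\subset X$ be a compact neighborhood of $\x_0$,
and let $\tau$ be the exit time from its interior. Apply It\^o's formula to
$\psi_\epsilon(Y_{t\wedge\tau})$. The initial value is 0, the term
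$\psi_\epsilon'\LL W_c$ is nonpositive, and the stochastic integral has a
bounded integrand. By Lemma~\ref{lem1},
\[
E\,\psi_\epsilon(Y_{t\wedge\tau})
\le\frac12E\int_0^{t\wedge\tau}\psi_\epsilon''(Y_s)\|q(\x_s)\|^2\,ds
\le\frac C2E\int_0^tY_s\psi_\epsilon''(Y_s)\,ds.
\]
The right side tends to 0 as $\epsilon\to0$ by bounded convergence, so Fatou's
lemma gives $Y_{t\wedge\tau}\le0$ almost surely. Along a compact exhaustion of
$X$ we have $\tau\to\infty$. Hence almost surely $Y_t\le0$ for all rational
$t$, and by continuity for all $t$.
\end{proof}

\subsection{The Corrected Theorem}

We use one standard fact \cite[Sections 1.3 and 1.5]{KS}. A nonnegative
continuous local martingale $M$ with deterministic $M_0$ is a supermartingale.
It therefore has a finite limit almost surely, and
$P\{\sup_tM_t\ge\lambda\}\le M_0/\lambda$ for every $\lambda>0$.

\begin{theorem}\label{thm1}
Let $W_c$ be a stochastic CLBF for \eqref{sys}, and consider trajectories that
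satisfy \eqref{dec}.
\begin{enumerate}[a.]
\item The origin is stable in probability. If $W_c(0)<0$, then
\begin{equation}\label{safe}
P\{\x_t\notin\Dr\ \forall t\ge0\}\ge\frac{W_c(\x_0)}{W_c(0)},
\qquad\forall\x_0\in X\setminus\Dr.
\end{equation}
\item Suppose that, for some continuous $\ell:X\setminus\{0\}\to(0,\infty)$,
\begin{equation}\label{strict}
\LL W_c(\x_t,\uu_t)\le-\ell(\x_t)\quad\text{whenever }\x_t\ne0.
\end{equation}
Then almost every path that stays in a compact subset of $X$ tends to 0, and
the origin is asymptotically stable in probability.
\item If \eqref{tan} holds, then $P\{\x_t\notin\Dr\ \forall t\ge0\}=1$ for
every $\x_0\in X\setminus\Dr$.
\end{enumerate}
In particular, both conclusions of the Claim hold under \eqref{tan} and
\eqref{strict}.
\end{theorem}

\begin{proof}
The function $V_c=W_c-W_c(0)$ is positive away from the origin. Indeed, a
minimizer $\z\ne0$ of $W_c$ would have $W_c(\z)\le0$, hence $\z\notin D$. It
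would also have $\nabla W_c(\z)=0$ and $\nabla^2W_c(\z)\succeq0$, contrary to
\eqref{clbf}.

By \eqref{dec}, $A_t=-\int_0^t\LL W_c(\x_s,\uu_s)\,ds$ is nonnegative and
nondecreasing. By \eqref{ito},
\[
M_t=V_c(\x_t)+A_t
\]
is a nonnegative continuous local martingale. Since $V_c(\x_t)\le M_t$,
\begin{equation}\label{max}
P\Big\{\sup_{t\ge0}V_c(\x_t)\ge\lambda\Big\}\le\frac{V_c(\x_0)}{\lambda},
\qquad\forall\lambda>0.
\end{equation}

\begin{enumerate}[a.]
\item The choice $\lambda=-W_c(0)$ gives \eqref{safe}. Next, let $r>0$ be so
small that $\{\|\x\|\le r\}\subset X$, and choose
$\lambda=m_r=\min_{\|\x\|=r}V_c(\x)>0$. For $\|\x_0\|<r$ we obtain
\begin{equation}\label{ball}
P\{\|\x_t\|<r\ \forall t\ge0\}\ge1-V_c(\x_0)/m_r,
\end{equation}
and the right side tends to 1 as $\x_0\to0$.

\item Almost surely $M_t$ has a finite limit. So does the nondecreasing
process $A_t\le M_t$, and hence $V_c(\x_t)$ has a limit $v\ge0$. Suppose that
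the path stays in a compact $K\subset X$. If $v>0$, it eventually stays in the
compact set $K\cap\{V_c\ge v/2\}$, on which $\ell$ has a positive minimum.
Then $A_t\to\infty$, a contradiction. Thus $v=0$, the only limit point of the
path is the origin, and $\x_t\to0$. By \eqref{ball}, the probability of this
convergence tends to 1 as $\x_0\to0$.

\item This is Proposition~\ref{pro2}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Let $\uu_t=\phi(\x_t)$, where $\phi$ is continuous on $X\setminus\{0\}$ and
$\LL W_c(\x,\phi(\x))<0$ there. Then \eqref{strict} holds with
$\ell(\x)=-\LL W_c(\x,\phi(\x))$. For such feedback, part b proves the
stability assertion of the Claim with no further hypothesis. The case
$W_c(0)=0$, omitted from \eqref{safe}, is trivial: then
$X\setminus\Dr=\{0\}$, and by \eqref{max} a trajectory from the origin stays
there.
\end{remark}

\begin{remark}
The added conditions are compatible with noise that crosses other level sets.
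In Proposition~\ref{pro1}a, take $k=1$ and replace the diffusion coefficient
by $x(1-x^2)/(1+x^2)$. Then $\LL W_c\le-x^2$, and $q$ vanishes exactly at $0$
and $\pm1$. By parts b and c, almost every path from $[-1,1]$ stays in
$[-1,1]$ and tends to 0.
\end{remark}

\subsection{Sharpness of the Conditions}

In Proposition~\ref{pro1}a, the ratio $W_c(x_0)/W_c(0)=1-x_0^2$ takes every
value in $[0,1)$, and the exact probability \eqref{exact} tends to this ratio
as $k\downarrow\frac12$. Hence no larger function of the ratio can replace the
right side of \eqref{safe}. This remains so if \eqref{strict} is assumed and
only $D$ is to be avoided. Proposition~\ref{pro1}b shows that \eqref{strict}
cannot be weakened to negativity along the trajectory.

It remains to examine \eqref{tan}. We use the small-time scaling argument
familiar from invariance theory; see for example \cite{BQRT}.

\begin{proposition}\label{pro3}
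Let $U$ be bounded and $W_c\in C^2(X)$. Suppose that $W_c(\z)=0$ and
$q(\z)\ne0$. Then $P\{W_c(\x_t)>0\}\to\frac12$ as $t\downarrow0$, uniformly
over all trajectories with $\|\x_0-\z\|\le t$. In particular, there are
initial states with $W_c(\x_0)<0$ from which every trajectory enters
$\{W_c>0\}$ with positive probability.
\end{proposition}

\begin{proof}
Fix a closed ball in $X$ centered at $\z$, let $t<1$ be smaller than its
radius, and let $\tau$ be the hitting time of its boundary. Up to time $\tau$,
the coefficients of \eqref{sys} and $\LL W_c$ are bounded independently of the
trajectory. Hence $E\|\x_{s\wedge\tau}-\z\|^2=O(t)$ for $s\le t$, and
$P\{\tau\le t\}=O(t)$ by Chebyshev's inequality. By \eqref{ito},
\[
W_c(\x_{t\wedge\tau})-q^T(\z)W_{t\wedge\tau}
=W_c(\x_0)+\int_0^{t\wedge\tau}\LL W_c\,ds
+\int_0^{t\wedge\tau}\big(q(\x_s)-q(\z)\big)^TdW_s.
\]
The first two terms on the right are $O(t)$. The third has second moment
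$O(t^2)$, by It\^o's isometry and the Lipschitz property of $q$. Therefore
$t^{-1/2}\big(W_c(\x_t)-q^T(\z)W_t\big)\to0$ in probability, uniformly over
the trajectories. The variable $t^{-1/2}q^T(\z)W_t$ is centered Gaussian with
variance $\|q(\z)\|^2>0$, which gives the limit $\frac12$. Finally,
$\nabla W_c(\z)\ne0$, so $W_c$ takes negative values arbitrarily close to
$\z$.
\end{proof}

Thus, if $U$ is bounded and a controller produces a trajectory satisfying
\eqref{dec} from each point of $X\setminus\Dr$, this set is invariant with
probability 1 if and only if \eqref{tan} holds. The necessity concerns $\Dr$,
which is the set treated in the proof in \cite{ZZ}. A smaller region $D$ may
be avoided for other reasons.

\section{Application to Wheeled Mobile Robots}\label{sec4}

In the example of \cite[Section 5]{ZZ}, no admissible controller is safe with
probability 1. Outside a goal disc about the origin, of radius at most 10, the
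position $\mathbf p\in\R^2$ of the robot obeys
\[
d\mathbf p=v\,(\cos\theta,\sin\theta)\,dt+0.3\,dB,\qquad|v|\le10,\qquad
\mathbf p_0=(100,80),
\]
where $B$ is a planar Brownian motion. One obstacle is the disc of radius
$7.5$ centered at $(80,60)$.

The segment $\gamma(t)=\mathbf p_0-200t\,(1,1)$, $0\le t\le0.1$, ends at this
center and satisfies $\|\gamma(t)\|\ge100$. Wiener measure gives positive mass
to every uniform neighborhood of a continuous path on $[0,0.1]$ starting at 0.
Hence the event
\[
\sup_{t\le0.1}\|\mathbf p_0+0.3B_t-\gamma(t)\|<1
\]
has positive probability. The drift moves the robot by at most 1 during this
interval. On the event above we therefore have
$\|\mathbf p_t-\gamma(t)\|<2$ up to time $0.1$ or the first visit to the goal
disc, whichever is earlier. This bound rules out such a visit, so
$\mathbf p_{0.1}$ lies in the obstacle, whatever the input.

The event used here has extremely small probability, so the argument does not
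conflict with the simulations reported in \cite{ZZ}. It shows that any safety
guarantee for this robot must allow a positive risk.

\section{Conclusion}

A stochastic CLBF with negative generator does not by itself give safety with
probability 1, so the main theorem of \cite{ZZ} cannot be proved as stated. It
does give stability in probability, the sharp safety bound $W_c(\x_0)/W_c(0)$
when $W_c(0)<0$, and asymptotic stability in probability under continuous
feedback. Tangency of the noise to $\{W_c=0\}$ restores the almost sure
invariance of $\{W_c\le0\}$, and for bounded inputs it is necessary for that
invariance. These guarantees assume the generator inequality at all times. We
have not treated sample-and-hold controllers that enforce it only at sampling
instants.

\end{document}
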